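# Bregman Proximal Gradient Algorithm with Extrapolation for Convex Problems: Convergence Holds Exactly for Barrier Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Proximal Gradient algorithm (BPG) reaches the optimal value of every convex smooth adaptable problem, whatever the kernel. We ask whether this remains true for its extrapolated version BPGe, in which a line search on Bregman distances selects the momentum. For a broad class of separable kernels, we prove that it does if and only if the kernel is infinite on the boundary of its domain. With the Boltzmann–Shannon entropy, BPGe can converge to a non-optimal point from an open set of starting points. In a second example it fails while the objective decreases at every step and the extrapolation is relatively as small as desired. With Burg's entropy we prove an $\mathcal O(\log k/k)$ rate, boundary solutions included, with a constant exponential in the initial gap. This constant cannot be avoided. There are Poisson linear inverse problems in dimension $d$ on which BPG reaches a fixed accuracy in $\mathcal O(d\log d)$ iterations, while BPGe needs $e^{c\sqrt d}$.

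## 1 Introduction

Bregman methods adapt the gradient step to a convex kernel $h$ and need no Lipschitz gradient [1, 2, 3]. In many applications $h$ is differentiable only on an open convex set $S\neq\mathbb R^d$, and it also keeps the iterates feasible. In this paper we study the problem

$$\Psi^*:=\inf\{\Psi(x):=f(x)+g(x):\ x\in\overline S\},\tag{P}$$

with $f$ and $g$ convex. The BPG algorithm iterates the mapping

$$T_\lambda(y):=\arg\min_x\big\{g(x)+\langle\nabla f(y),x-y\rangle+\lambda^{-1}D_h(x,y)\big\}.$$

If $Lh-f$ is convex and $\lambda\le1/L$, its iterates satisfy [1, 2]

$$\Psi(x^k)-\Psi(u)\le\frac{D_h(u,x^0)}{\lambda k},\qquad u\in S.\tag{1}$$

Hence $\Psi(x^k)\to\Psi^*$ for every kernel.

Building on the Euclidean method of [4], Zhang, Barrio, Martínez, Jiang and Cheng [5] proposed the BPGe algorithm

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=T_\lambda(y^k).$$

For convex $f$, the coefficient $\beta_k$ is reduced until $D_h(x^k,y^k)\le\rho D_h(x^{k-1},x^k)$. Tests of the same type are used in [6, 7]. The analysis in [5] assumes $S=\mathbb R^d$ and shows that limit points are stationary. The first application in [5], however, is the Poisson linear inverse problem, for which $S$ is the positive orthant.

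This suggests a question: *for which kernels does the line search preserve the convergence that BPG already has?* We obtain the following answers.

1. For the separable kernels of Definition 2 and generic parameters, BPGe reaches $\Psi^*$ on all convex problems if and only if the kernel is a barrier (Theorem 2). Sufficiency follows from a rate that also covers nonseparable kernels (Theorem 1).
2. For Burg's entropy, a bound like (1) holds with an extra factor $e^{\mathcal O(\lambda(\Psi(x^0)-\Psi^*))}$ (Corollary 1). An exponential factor is necessary, already on Poisson problems (Theorem 3).
3. For the Boltzmann–Shannon entropy, failure occurs from open sets of starting points (Theorem 4). Smaller momentum, a fraction-to-the-boundary rule and adaptive restart do not prevent it (Theorem 5).

Several earlier works are close to ours. Chen, Li and So [8] show that Bregman methods can stay near a non-stationary boundary point for any prescribed finite time. Bolte and Pauwels [9] construct non-convergent BPG sequences. On convex problems the values still tend to $\Psi^*$ in both cases, by (1). Laraki and Mertikopoulos [10] separate the entropy from the log-barrier for a continuous Riemannian heavy ball system, where the issue is global existence of trajectories. Gunasekar et al. [11] show that primal momentum changes which minimizer mirror descent selects. For BPG with logarithmic barriers, the rate $\mathcal O(\log k/k)$ is known [2, 12], and it is tight in general [12]. Finally, the lower bounds of [13, 14] limit how much faster than BPG a method can be, whereas we determine when BPGe is slower or fails. We know of no earlier convex example on which BPGe misses the optimal value, nor of a rate for its objective values when the solution lies on the boundary.

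Section 2 introduces the kernels. Section 3 recalls the algorithm and gives two properties of its line search. Section 4 contains the rate and the characterization. Section 5 treats Poisson problems and the entropy kernel.

## 2 Preliminaries

Let $S\subset\mathbb R^d$ be nonempty, open and convex. A *kernel* is a proper lower-semi-continuous (l.s.c.) convex function $h$ with $\operatorname{dom}\partial h=\operatorname{int}\operatorname{dom}h=S$. We assume that $h$ is $\mathcal C^3$ with $\nabla^2h\succ0$ on $S$. For any $\mathcal C^2$ function $\phi$ on $S$, convex or not, we write

$$D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle=\int_0^1(1-s)\,\nabla^2\phi(y+s(x-y))[x-y]^2\,ds.\tag{2}$$

We set $D_h(x,y)=+\infty$ when $y\notin S$.

### 2.1 Regular Kernels and Profiles

**Definition 1.** Let $K\ge1$. The kernel $h$ is *$K$-regular* if $\nabla^3h(x)[w-x]\preceq K\nabla^2h(x)$ for all $x,w\in S$.

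For such a kernel, differentiation shows that $\alpha^K\nabla^2h(\alpha x+(1-\alpha)w)$ is nondecreasing in $\alpha$. Thus

$$\nabla^2h(\alpha x+(1-\alpha)w)\preceq\alpha^{-K}\nabla^2h(x),\qquad x,w\in S,\quad 0<\alpha\le1.\tag{3}$$

For $K=2$ this is a long-step Hessian estimate of the type used by Nesterov and Todd [15]. For instance, $-\log\det X$ is $2$-regular on the positive definite matrices, since $\nabla^3h(X)[X]=-2\nabla^2h(X)$ and $\nabla^3h(X)[W]\preceq0$ for $W\succ0$.

**Definition 2.** A *profile* is a function $\theta\in\mathcal C^3(0,\infty)$ such that:

1. $\theta''>0$ and $\theta'(0^+)=-\infty$;
2. $-K\theta''(t)\le t\theta'''(t)\le0$ for some $K\ge1$ and all $t>0$;
3. $t^2\theta''(t)$ is monotone near $0$.

It is a *barrier* if $\theta(0^+)=+\infty$. The *$\theta$-kernels* are

$$h(x)=\sum_{i\le m}\theta(x_i)+\frac12\sum_{i>m}x_i^2,\qquad S=(0,\infty)^m\times\mathbb R^{d-m},\quad 1\le m\le d.$$

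These kernels describe problems with nonnegative and free variables. They are $K$-regular, because $\theta'''(t)(w-t)\le K\theta''(t)$ for $w>0$. The profiles $t\log t$ and $-t^p$, $0<p<1$, are not barriers. The profiles $-\log t$ and $t^{-p}$, $p>0$, are barriers. Letting $b\downarrow0$ in $D_\theta(b,1)=\int_b^1(t-b)\theta''(t)\,dt$ gives

$$\theta\text{ is a barrier}\iff\int_0^1t\,\theta''(t)\,dt=\infty.\tag{4}$$

### 2.2 Distance to the Boundary

**Definition 3.** For $u,x\in S$ and $p\ge0$, let

$$\tau_u(x):=\sup\{\tau\in[0,1):x\in\tau u+(1-\tau)S\},$$

$$\omega_u(p):=\inf\{\tau_u(x):x\in S,\ D_h(u,x)\le p\}.$$

The number $1-\tau_u(x)$ is the Minkowski gauge of $S-u$ at $x-u$. So $\tau_u$ is concave on $S$, with values in $(0,1]$. For a $\theta$-kernel, $\tau_u(x)=\min\{1,x_1/u_1,\dots,x_m/u_m\}$. The function $\omega_u$ is nonincreasing. It measures how close a Bregman ball comes to the boundary.

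## 3 The BPGe Algorithm on Convex Problems

The following assumption is in force throughout.

**Assumption 1.** The functions $f$ and $g$ are proper, l.s.c. and convex, and $\Psi^*>-\infty$. On $S$, the function $f$ is $\mathcal C^1$ and $Lh-f$ is convex, that is, $(f,h)$ is $L$-smooth adaptable. The stepsize satisfies $0<\lambda\le1/L$. For each $y\in S$, the point $T_\lambda(y)$ exists and lies in $S$. Finally, $x^0\in S\cap\operatorname{dom}g$.

By convexity, $\Psi^*=\inf_S\Psi$. We use the notation

$$\Delta:=\Psi(x^0)-\Psi^*,\qquad D_k:=D_h(x^{k-1},x^k),\qquad y^k(\tilde\beta):=x^k+\tilde\beta(x^k-x^{k-1}).$$

For convex $f$ and a fixed stepsize, the method of [5] reads as follows.

> **Algorithm 1 (BPGe).** Set $x^{-1}=x^0$. For $k=0,1,\dots$, obtain $\beta_k$ from Algorithm 2, and set $y^k=y^k(\beta_k)$ and $x^{k+1}=T_\lambda(y^k)$.
>
> **Algorithm 2 (Line search).** Fix $\bar\beta,\rho,\eta\in(0,1)$. Return the first trial value $\tilde\beta\in\{\bar\beta,\eta\bar\beta,\eta^2\bar\beta,\dots\}$ such that
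> $$D_h(x^k,y^k(\tilde\beta))\le\rho D_k.\tag{5}$$

Trial points outside $S$ are rejected. The search terminates because $S$ is open and $D_k>0$ unless $x^k=x^{k-1}$.

We first show that backtracking can keep a rapidly falling coordinate falling.

**Proposition 1.** *Suppose $\bar\beta+\eta>1$. Fix $r\in(1-\eta,\bar\beta)$ and $\sigma\in(0,1)$ with $1-\eta+\eta\sigma<r$. Then*

$$r_0:=\max\{1+\bar\beta-\bar\beta/r,\ 1-\eta+\eta\sigma\}<r.$$

*Suppose that $0<x_1^k\le rx_1^{k-1}$, and that (5) holds for every $\tilde\beta\in[0,\bar\beta]$ with $y_1^k(\tilde\beta)\ge\sigma x_1^k$. Then $y_1^k\le r_0x_1^k$.*

*Proof.* The inequality $1+\bar\beta-\bar\beta/r<r$ is equivalent to $(1-r)(\bar\beta-r)>0$, so $r_0<r$. If $\beta_k=\bar\beta$, then $y_1^k\le(1+\bar\beta-\bar\beta/r)x_1^k$. Otherwise $\beta_k/\eta$ was rejected, so $y_1^k(\beta_k/\eta)<\sigma x_1^k$. In that case

$$y_1^k=(1-\eta)x_1^k+\eta\,y_1^k(\beta_k/\eta)<(1-\eta+\eta\sigma)x_1^k.\qquad\square$$

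Secondly, a slowly decreasing coordinate passes its part of the test with a surplus, which the other coordinates may use.

**Proposition 2.** *Let $\theta$ be $t\log t$ or $-\log t$, let $\bar\beta^2<\rho$, and set $\Lambda:=2/(1-\bar\beta)$. There are $\varepsilon_0,c_0>0$, depending only on $\bar\beta$ and $\rho$, with the following property.*

*Let $z_j=x_i^j$ and $w_j=y_i^j$ for a coordinate $i$ with profile $\theta$, and let $\delta_j:=z_{j-1}/z_j-1$. Suppose that $k\ge1$, that $0\le\varepsilon'\le\varepsilon\le\varepsilon_0$, and that*

$$1+\varepsilon'\le w_j/z_{j+1}\le1+\varepsilon,\qquad0\le j<k.$$

*Then $\varepsilon'\le\delta_j\le\Lambda\varepsilon\le\frac12$ for $1\le j\le k$. Moreover, for all $\tilde\beta\in[0,\bar\beta]$,*

$$\rho D_\theta(z_{k-1},z_k)-D_\theta(z_k,y_i^k(\tilde\beta))\ge c_0\,\varepsilon'^2z_k^2\theta''(z_k).\tag{6}$$

*Proof.* Take $\varepsilon_0\le\Lambda^{-2}$. We have $\delta_0=0$ and $w_j=z_j(1-\beta_j\delta_j)$, so

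$$1+\delta_{j+1}=\frac{w_j/z_{j+1}}{1-\beta_j\delta_j}.$$

Since $(1+\Lambda\varepsilon)(1-\bar\beta\Lambda\varepsilon)=1+2\varepsilon-\bar\beta\Lambda^2\varepsilon^2\ge1+\varepsilon$, the bounds on $\delta_j$ follow by induction. By (2), the left side of (6) is at least

$$\frac12z_k^2\theta''(z_k)\,\delta_k^2\left(\frac{\rho}{(1+\delta_k)^2}-\frac{\bar\beta^2}{(1-\delta_k)^2}\right).$$

For small $\varepsilon_0$ the bracket is at least $(\rho-\bar\beta^2)/2$. $\square$

Proposition 1 alone already gives a counterexample in one variable.

**Example 1.** Let $h(x)=x\log x$, $f(x)=(x+1)\log\frac{2(x+1)}3-x$, $g=0$ and $L=\lambda=1$. Then $T_1(y)=\frac{3y}{2(1+y)}$, and BPG converges linearly to the minimizer $\frac12$.

Take any $\bar\beta,\rho,\eta\in[0.9,1)$ and any $x^0\ge5$, so that $x^1\le x^0/4$. With $r=\frac14$ and $\sigma=\frac1{25}$ we have $r_0\le0.136$. If $x^k\le x^{k-1}/4$ and $\sigma x^k\le y\le x^k$, then

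$$D_h(x^k,y)\le(\log25-0.96)\,x^k<0.9\,(4\log4-3)\,x^k\le\rho D_k.$$

Proposition 1 gives $x^{k+1}\le\frac32r_0x^k\le x^k/4$. So BPGe converges to $0$, where $f'(0)<0$.

## 4 Convergence Analysis of BPGe

We begin with the convex case of [5, Lemma 1]. We recall the proof, which does not need $S=\mathbb R^d$. Let $H_k:=\lambda\Psi(x^k)+D_k$.

**Lemma 1.** *For all $u\in S\cap\operatorname{dom}g$ and $k\ge0$,*

$$\lambda\big(\Psi(x^{k+1})-\Psi(u)\big)\le D_h(u,y^k)-D_h(u,x^{k+1}).\tag{7}$$

*Moreover, $\{H_k\}$ is nonincreasing and $\sum_kD_k\le\lambda\Delta/(1-\rho)$.*

*Proof.* Write $y=y^k$ and $x^+=x^{k+1}$. The optimality condition for $x^+$ and the three point identity give

$$\lambda(g(x^+)-g(u))\le\lambda\langle\nabla f(y),u-x^+\rangle+D_h(u,y)-D_h(u,x^+)-D_h(x^+,y).$$

Convexity of $f$ and of $h-\lambda f$ gives

$$\lambda(f(x^+)-f(u))\le\lambda\langle\nabla f(y),x^+-u\rangle+D_h(x^+,y).$$

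The sum is (7). Taking $u=x^k$ and using (5), we get $H_{k+1}\le H_k-(1-\rho)D_k$. Finally, $H_0=\lambda\Psi(x^0)$ and $H_k\ge\lambda\Psi^*$. $\square$

Inequality (7) does not telescope, since extrapolation may increase the distance to $u$. The next lemma bounds this increase.

**Lemma 2.** *Let $h$ be $K$-regular, $u\in S$, $\phi:=D_h(u,\cdot)$ and $K_1:=K(3+2(3/2)^K)$. Then*

$$\phi(y^k)\le\phi(x^k)+\beta_k\big(\phi(x^k)-\phi(x^{k-1})\big)+\frac{K_1D_k}{\min\{\tau_u(x^{k-1}),\tau_u(x^k)\}}.\tag{8}$$

*Proof.* We have $\nabla\phi(x)=\nabla^2h(x)(x-u)$, and so $\nabla^2\phi(x)=\nabla^2h(x)+\nabla^3h(x)[x-u]$. For $0<\tau<\tau_u(x)$, write $x=\tau u+(1-\tau)w$ with $w\in S$. Then $x-u=\frac{1-\tau}\tau(w-x)$, and Definition 1 gives $\nabla^2\phi(x)\preceq(1+K\frac{1-\tau}\tau)\nabla^2h(x)$. Since $K\ge1$,

$$\nabla^2\phi(x)\preceq\frac K{\tau_u(x)}\nabla^2h(x),\qquad x\in S.\tag{9}$$

By the definition of $y^k$,

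$$\phi(y^k)-\phi(x^k)-\beta_k\big(\phi(x^k)-\phi(x^{k-1})\big)=D_\phi(y^k,x^k)+\beta_kD_\phi(x^{k-1},x^k).$$

From (2), (9) and the concavity of $\tau_u$,

$$D_\phi(x^{k-1},x^k)\le\frac{KD_k}{\min\{\tau_u(x^{k-1}),\tau_u(x^k)\}}.\tag{10}$$

The other term needs more care, because $y^k$ may be much closer to the boundary than $x^k$. Put $z_s=x^k+s(y^k-x^k)$ and $\psi(s)=\nabla^2h(z_s)[y^k-x^k]^2$. Concavity gives $\tau_u(z_s)\ge(1-s)\tau_u(x^k)$ for $s\in[0,1]$. The factor $1-s$ cancels the weight in (2), so

$$D_\phi(y^k,x^k)\le\frac K{\tau_u(x^k)}\int_0^1\psi(s)\,ds.\tag{11}$$

The point $z_{-1}$ lies on the segment $[x^{k-1},x^k]\subset S$. For $0\le s\le\frac12$ we have $z_s=\alpha z_{s+1/2}+(1-\alpha)z_{-1}$ with $\alpha=\frac{s+1}{s+3/2}\ge\frac23$. Hence (3) gives $\psi(s)\le(3/2)^K\psi(s+\frac12)$. On the other hand, $\int_0^1s\psi(s)\,ds=D_h(x^k,y^k)\le D_k$. Therefore

$$\int_0^1\psi\le\big(1+(3/2)^K\big)\int_{1/2}^1\psi\le2\big(1+(3/2)^K\big)D_k.$$

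Together with (10) and (11), this proves (8). $\square$

For the Euclidean kernel, the error in (8) is summable and one can argue as Alvarez and Attouch [16]. Here the error grows with the very distance that we want to bound. We combine their argument with an integral comparison of Bihari type [17].

**Theorem 1.** *Let $h$ be $K$-regular and $u\in S\cap\operatorname{dom}g$, and suppose that $\int_0^\infty\omega_u(p)\,dp=\infty$. Define $R$ by*

$$\int_{D_h(u,x^0)}^R\omega_u(p)\,dp=C\lambda\Delta,\qquad C:=\frac{K_1+1}{(1-\bar\beta)(1-\rho)}.$$

*Then BPGe satisfies $\Psi(x^N)-\Psi(u)\le R/(\lambda N)$ for all $N\ge1$.*

*Proof.* As $\omega_u$ is nonincreasing and not integrable, it is positive and $R$ is well defined. Put $\phi_k=D_h(u,x^k)$ and $\varepsilon=H_N-\lambda\Psi(u)$. It suffices to show $N\varepsilon\le R$, and we may assume $\varepsilon>0$.

For $k<N$, monotonicity of $\{H_k\}$ gives $\lambda(\Psi(x^{k+1})-\Psi(u))\ge\varepsilon-D_{k+1}$. By (7) and (8),

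$$\phi_{k+1}-\phi_k\le\beta_k(\phi_k-\phi_{k-1})+e_k-\varepsilon,\qquad e_k:=\frac{K_1D_k}{\min\{\tau_u(x^{k-1}),\tau_u(x^k)\}}+D_{k+1}.$$

Let $s_0=0$ and $s_{k+1}=\bar\beta s_k+e_k$. Since $\phi_{-1}=\phi_0$, induction gives $\phi_{k+1}-\phi_k\le s_{k+1}-\varepsilon$. Summing,

$$\phi_k+k\varepsilon\le R_k:=\phi_0+\frac1{1-\bar\beta}\sum_{j<k}e_j,\qquad0\le k\le N.\tag{12}$$

The sequence $\{R_k\}$ is nondecreasing, so $\phi_{k-1},\phi_k\le R_k$. Thus the denominator in $e_k$ is at least $\omega_u(R_k)$. As $\omega_u\le1$,

$$\int_{R_k}^{R_{k+1}}\omega_u\le\omega_u(R_k)\,\frac{e_k}{1-\bar\beta}\le\frac{K_1D_k+D_{k+1}}{1-\bar\beta}.$$

Summing over $k<N$ and using Lemma 1, we obtain $\int_{\phi_0}^{R_N}\omega_u\le C\lambda\Delta$. Hence $R_N\le R$, and (12) gives $N\varepsilon\le R$. $\square$

For Burg's entropy the bound is explicit. We handle boundary solutions by the usual shift of the comparison point [2], [12, Section 3.2].

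**Corollary 1.** *Let $h(x)=-\sum_{i=1}^d\log x_i$, so that $C=16/((1-\bar\beta)(1-\rho))$. For all $u\in S\cap\operatorname{dom}g$ and $k\ge1$,*

$$\Psi(x^k)-\Psi(u)\le e^{2C\lambda\Delta}\,\frac{1+D_h(u,x^0)}{\lambda k}.\tag{13}$$

*The same bound holds for $h=-\log\det$. For Burg's entropy, if $x^*\in\mathbb R_+^d$ solves (P), then*

$$\Psi(x^k)-\Psi^*\le\frac\Delta k+e^{2C\lambda\Delta}\,\frac{1+\sum_ix_i^*/x_i^0+d\log k}{\lambda k}.$$

*Proof.* With $\tau=\tau_u(x)$ we have $D_h(u,x)\ge\frac1\tau-1+\log\tau\ge\frac1{2\tau}-1$. For matrices, replace the ratios $x_i/u_i$ by the eigenvalues of $U^{-1/2}XU^{-1/2}$. Thus $\omega_u(p)\ge1/(2+2p)$, and Theorem 1 gives (13).

For the last bound take $u=(1-\frac1k)x^*+\frac1kx^0$. Then $\Psi(u)\le\Psi^*+\Delta/k$ and $\frac1k\le u_i/x_i^0\le1+x_i^*/x_i^0$. $\square$

We now characterize the profiles for which the line search is safe.

**Theorem 2.** *Let $\theta$ be a profile and $\bar\beta,\rho,\eta\in(0,1)$.*

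*(i) If $\theta$ is a barrier, then $\Psi(x^k)\to\Psi^*$ for every $\theta$-kernel and every problem satisfying Assumption 1.*

*(ii) Suppose that $\theta$ is not a barrier and that $\sqrt\rho$ is not one of the trial values $\bar\beta\eta^j$. Then there is a problem satisfying Assumption 1, with $h(x)=\theta(x_1)+\frac12x_2^2$, $g=0$ and $L=\lambda=1$, for which $\liminf_k\Psi(x^k)>\Psi^*$. If also $\int_0^1\sqrt{\theta''}<\infty$, this problem is coercive, its unique minimizer lies in $S$, and $\{x^k\}$ converges to a boundary point.*

The last condition holds for $t\log t$ and for $-t^p$, $0<p<1$.

*Proof.* (i) Fix $u\in S\cap\operatorname{dom}g$. The function $G(\tau)=\int_\tau^1(1-s)\theta''(s)\,ds$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. By Definition 2, $\theta''$ is nonincreasing and $t^K\theta''(t)$ is nondecreasing. So, with $\kappa=\min_{i\le m}\min\{u_i^2,u_i^{2-K}\}$,

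$$D_\theta(u_i,\tau u_i)=u_i^2\int_\tau^1(1-s)\theta''(u_is)\,ds\ge\kappa G(\tau).$$

It follows that $D_h(u,x)\ge\kappa G(\tau_u(x))$, and hence $\omega_u(p)\ge G^{-1}(p/\kappa)$. By (4),

$$\int_0^\infty\omega_u\ge\kappa\int_0^1\tau(1-\tau)\theta''(\tau)\,d\tau=\infty.$$

Theorem 1 gives $\limsup_k\Psi(x^k)\le\Psi(u)$, and $u$ is arbitrary.

(ii) Let $\beta$ be the largest trial value with $\beta^2<\rho$. Choose $\nu>0$ such that $|\tilde\beta^2-\rho|\ge\nu$ for all trial values $\tilde\beta$. Put $a(t)=t^2\theta''(t)$. By (4), $\int_0^1a(t)\,dt/t<\infty$. Being monotone near $0$, the function $a$ is therefore nondecreasing on some interval $(0,t_0]$.

*Step 1: an orbit that moves uphill to the boundary.* Define $Q$ by $\theta'(Q(t))=\theta'(t)-1$ for $t>0$, and $Q(0)=0$. It is continuous and increasing, with $Q(t)<t$ for $t>0$. On nonnegative sequences with first term $t_0$, consider the map

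$$(t_k)_{k\ge1}\longmapsto\Big(\frac{\beta t_{k-1}+Q(t_{k+1})}{1+\beta}\Big)_{k\ge1}.$$

It preserves the termwise order and maps $(t_0\beta^k)$ below itself. Its iterates from $(t_0\beta^k)$ thus decrease to a fixed point $(t_k)$, which satisfies $t_k\ge\frac\beta{1+\beta}t_{k-1}>0$ and

$$\hat t_k:=t_k+\beta(t_k-t_{k-1})=Q(t_{k+1}),\qquad k\ge1.$$

As $Q(t_{k+1})<t_{k+1}$, the sequence $t_k-\beta t_{k-1}$ is increasing. It tends to $0$, so $t_k<\beta t_{k-1}$.

Define $f_1$ by $f_1'(t)=\max\{-1,\theta'(t)-\theta'(t_1)\}$. Both $f_1$ and $\theta-f_1$ are convex, $f_1$ is coercive, and its unique minimizer is $t_1$. The Bregman step $y\mapsto y^+$ for $f_1$ is given by

$$\theta'(y^+)=\min\{\theta'(y)+1,\ \theta'(t_1)\}.$$

It is defined for all $y>0$. It sends $t_0$ to $t_1$, and $\hat t_k$ to $t_{k+1}$.

The contribution of this orbit to either side of (5) is at most

$$\begin{aligned}\alpha_k&:=D_\theta(t_{k-1},t_k)+D_\theta(t_k,\hat t_k)\\&\le t_{k-1}^2\theta''(t_k)+t_k\big(\theta'(t_k)-\theta'(t_{k+1})+1\big)\\&\le(1+1/\beta)^2\big(a(t_k)+a(t_{k+1})\big)+t_k.\end{aligned}$$

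Let $\gamma_k=c\,(a(t_0\beta^k)+\beta^k)^{1/2}$. For large $c$,

$$\alpha_k<\tfrac\nu2\gamma_{k-1}^2,\qquad k\ge1.\tag{14}$$

The sequence $\{\gamma_k\}$ is decreasing. By the integral test, $\sum\gamma_k^2<\infty$. Likewise $\sum\gamma_k<\infty$ if $\int_0^1\sqrt{\theta''}<\infty$.

*Step 2: a coordinate that decides the test.* Set $z_{-1}=z_0=0$ and

$$v_k=z_k-z_{k-1},\qquad w_k=z_k+\beta v_k,\qquad z_{k+1}=w_k+\gamma_k.$$

Then $v_{k+1}=\beta v_k+\gamma_k\ge\gamma_k$, and $\sum v_k^2<\infty$. Also $w_{k+1}-w_k=\gamma_k+\beta v_{k+1}\ge\gamma_k$.

Let $f_2'$ be the piecewise linear function with $f_2'(w_k)=-\gamma_k$. Extend it with slope $1$ to the left of $0$. If $\bar w=\lim w_k$ is finite, set $f_2'(z)=z-\bar w$ for $z\ge\bar w$. All slopes lie in $[0,1]$, so $f_2$ and $\frac12z^2-f_2$ are convex. Moreover,

$$f_2(0)-\inf f_2\le\sum_k\gamma_k(\gamma_k+\beta v_{k+1})<\infty.$$

The gradient step for $f_2$ sends $w_k$ to $z_{k+1}$.

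*Step 3: the run of BPGe.* Take $f(x)=f_1(x_1)+f_2(x_2)$ and $x^0=(t_0,0)$. Then $x^1=(t_1,z_1)$. Suppose that $x^j=(t_j,z_j)$ for $j\le k$, where $k\ge1$. By (14), every trial value $\tilde\beta>\beta$ is rejected, since

$$D_h(x^k,y^k(\tilde\beta))-\rho D_k\ge\tfrac\nu2v_k^2-\alpha_k>0.$$

For $\tilde\beta=\beta$ the same difference is at most $\alpha_k-\frac\nu2v_k^2<0$. So $\beta_k=\beta$ and $x^{k+1}=(t_{k+1},z_{k+1})$. Consequently

$$\liminf_k\Psi(x^k)-\Psi^*\ge f_1(0^+)-f_1(t_1)>0.$$

If $\sum\gamma_k<\infty$, then $\bar w<\infty$. In that case $f$ is coercive with unique minimizer $(t_1,\bar w)$, and $x^k\to(0,\bar w)$. $\square$

## 5 Applications

We now turn to the two most common kernels. In Theorems 3 and 4 we assume

$$\bar\beta^2<\rho,\qquad\bar\beta+\eta>1.\tag{15}$$

This holds, for example, for the value $\rho=0.99$ recommended in [5], with $\bar\beta=0.99$ and $\eta=\frac12$. We fix the constants $r,\sigma,r_0$ of Proposition 1 and $\Lambda,\varepsilon_0,c_0$ of Proposition 2.

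### 5.1 Application to Poisson Linear Inverse Problems

Let $b$ be a positive vector and $A$ a nonnegative matrix with no zero row or column. Consider

$$\min_{x\ge0}\ f(x)=\sum_i\Big\{b_i\log\frac{b_i}{(Ax)_i}+(Ax)_i-b_i\Big\}.\tag{PLIP}$$

With Burg's entropy, $(f,h)$ is $L$-smooth adaptable for $L=\|b\|_1$ [1, Lemma 7]. For $\lambda\le1/L$, the point $x^+=T_\lambda(y)$ is given by

$$y_j/x_j^+=1+\lambda y_j\,\partial_jf(y)>0.\tag{16}$$

Corollary 1 shows that BPGe converges in value at the rate $\mathcal O(\log k/k)$. In particular, every limit point is a minimizer, which justifies the use of the method in [5, Section 5.1]. The next result shows that the exponential factor in (13) is real.

**Theorem 3.** *Assume (15). For every large integer $n$, there are an instance of (PLIP) and a starting point $x^0$ with the following properties, where $\lambda=1/\|b\|_1$ does not depend on $n$.*

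*(i) The dimension is $d=\Theta(n^2)$, the solution $x^*$ lies in $S$, $\Delta=\mathcal O(n)$ and $D_h(x^*,x^0)=\mathcal O(n^2\log n)$.*

*(ii) BPG satisfies $\Psi(x^k)-\Psi^*<\frac1{60}$ after $\mathcal O(n^2\log n)$ iterations.*

*(iii) BPGe satisfies $\Psi(x^k)-\Psi^*\ge\frac1{60}$ for all $k\le e^{cn}$.*

*The constant $c>0$ and the implied constants depend only on $\bar\beta,\rho,\eta$.*

*Proof.* Fix $L\ge48/(1-\bar\beta)^2$ with $r_0\le r(1-2/L)$. Put $\lambda=1/L$, $B=L-3$ and $c_1=e^{-\Lambda}/4$. Choose an integer $M\ge(7+1/\sigma)/(c_0c_1^2)$, and let $\ell=Mn^2$ and $d=\ell+2$. Define

$$Ax=(x_1+x_2,\,x_2,\,x_3,\dots,x_d),$$

$$b=\Big(2,\,1,\,\frac B\ell,\dots,\frac B\ell\Big),\qquad x^0=\Big(\frac Lr,\,1,\,\frac Ln,\dots,\frac Ln\Big).$$

Then $\|b\|_1=L$, $x^*=(1,1,B/\ell,\dots,B/\ell)$ and $\Psi^*=0$. Direct evaluation gives (i), and (ii) follows from (1). We prove (iii) in four steps.

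*Step 1: the second coordinate stays in $[\frac14,2]$.* Let $v_k=x_2^k-x_2^{k-1}$. Let $I_k$ be the segment with endpoints $x_2^k$ and $x_2^k+\frac{\bar\beta}{1-\bar\beta}v_k$. It contains $y_2^k(\tilde\beta)$ for all $\tilde\beta\in[0,\bar\beta]$. We claim that, for all $k$,

$$I_k\subset[\tfrac14,2],\qquad|v_k|\le12\lambda/(1-\bar\beta).$$

This is clear for $k=0$. Suppose it holds for $k$, and put $\xi=x_2^{k+1}-y_2^k$. For every $y\in S$,

$$2y_2-3\le y_2\,\partial_2f(y)\le2y_2-1.$$

By (16), $|\xi|\le12\lambda$. Moreover, $\xi<0$ forces $y_2^k>\frac12$, and $\xi>0$ forces $y_2^k<\frac32$. The bound on $v_{k+1}=\beta_kv_k+\xi$ follows.

The endpoints of $I_{k+1}$ are $y_2^k+\xi$ and $x_2^k+\frac{\beta_k}{1-\bar\beta}v_k+\frac\xi{1-\bar\beta}$. So each point of $I_{k+1}$ is a point of $I_k$ plus $t\xi$, with $0\le t\le1/(1-\bar\beta)$. In particular, it lies within $12\lambda/(1-\bar\beta)^2\le\frac14$ of $y_2^k$. Considering the sign of $\xi$, we get $I_{k+1}\subset[\frac14,2]$.

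*Step 2: the last $\ell$ coordinates provide a surplus.* These coordinates share a common value $z_k$ in $x^k$ and $w_k$ in $y^k$. By (16), $w_k/z_{k+1}=1+\lambda w_k-\lambda B/\ell$. We claim that, for large $n$,

$$1+c_1/n\le w_k/z_{k+1}\le1+1/n,\qquad0\le k\le n.\tag{17}$$

This holds for $k=0$, since $\lambda w_0=1/n$ and $\lambda B/\ell\le n^{-2}\le c_1/n$. If it holds for all indices below $k$, Proposition 2 gives

$$e^{-\Lambda}L/n\le z_k\le L/n,\qquad z_k/2\le w_k\le z_k.\tag{18}$$

Thus $2c_1/n\le\lambda w_k\le1/n$, and (17) holds for $k$. By (6), at each iteration $1\le k\le n$ these coordinates give a total surplus in (5) of at least $\ell c_0c_1^2/n^2\ge7+1/\sigma$.

*Step 3: the first coordinate falls geometrically.* By (16), $x_1^0/x_1^1\ge1+1/r-2\lambda\ge1/r$. Let $1\le k\le n$ and suppose that $x_1^k\le rx_1^{k-1}$.

If $y_1^k(\tilde\beta)\ge\sigma x_1^k$, the first coordinate adds at most $1/\sigma$ to the left side of (5). The second adds at most $7$, by Step 1. So (5) holds, by Step 2. Proposition 1 and (16) now give

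$$x_1^{k+1}\le\frac{y_1^k}{1-2\lambda}\le\frac{r_0x_1^k}{1-2\lambda}\le rx_1^k.$$

Hence $x_1^{n+1}\le Lr^n$.

*Step 4: the recovery is slow.* Put $p_k=1/x_1^k$. Convexity of $1/t$ gives $1/y_1^k\ge p_k+\beta_k(p_k-p_{k-1})$. By Step 1, $\partial_1f(y^k)\ge-8$ for all $k$. Thus (16) yields

$$p_{k+1}-p_k\ge\beta_k(p_k-p_{k-1})-8\lambda.$$

By induction, $p_{k+1}-p_k\ge-8\lambda/(1-\bar\beta)\ge-1$. It follows that $x_1^k\le\frac12$ whenever $n<k\le r^{-n}/L-2$.

For such $k$, either $x_1^k+x_2^k\le\frac74$ or $x_2^k\ge\frac54$. All terms of $f$ are nonnegative, so

$$f(x^k)\ge\min\big\{2\log\tfrac87-\tfrac14,\ \tfrac14-\log\tfrac54\big\}>\tfrac1{60}.$$

For $k\le n$, the last $\ell$ terms of $f(x^k)$ sum to $\ell z_k-B-B\log(\ell z_k/B)$. By (18), $\ell z_k\ge e^{-\Lambda}LMn$, so this sum exceeds $1$ for large $n$. This proves (iii) with $c=\frac12\log(1/r)$. $\square$

By (13), BPGe reaches accuracy $\frac1{60}$ on these instances within $e^{\mathcal O(n)}$ iterations. The two bounds therefore agree up to the constant in the exponent.

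### 5.2 Application to the Boltzmann–Shannon Entropy

For a general profile, Theorem 2 produces a single failing trajectory. For the entropy, a whole quadrant of starting points can fail.

**Theorem 4.** *Assume (15), and let $h(x)=x_1\log x_1+x_2\log x_2$, $g=0$ and $L=\lambda=1$. For $q>1$, consider the convex function*

$$f(x)=(x_1+1)\log\frac{x_1+1}q-x_1+x_2\log q,$$

*whose unique minimizer on $\mathbb R_+^2$ is $(q-1,0)$. For every $q$ close enough to $1$, there is $M$ such that BPGe converges to $(0,0)$ from every $x^0\in[M,\infty)^2$.*

*Proof.* The function $h-f$ is convex, and $T_1(y)=\big(\frac{qy_1}{1+y_1},\frac{y_2}q\big)$. Let $q=1+\varepsilon$ with $\varepsilon\le\varepsilon_0$, $qr_0\le r$ and $1+\Lambda\varepsilon\le1/r$. Take

$$M=\frac qr\max\Big\{1,\ \frac{\log(1/\sigma)}{c_0\varepsilon^2}\Big\}.$$

Apply Proposition 2 to the second coordinate, with $\varepsilon'=\varepsilon$. It gives $x_2^k\to0$ and $x_2^k\ge Mr^k$. The surplus (6) at iteration $k\ge1$ is thus at least $qr^{k-1}\log(1/\sigma)$.

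We have $x_1^1\le q\le rx_1^0$. Suppose that $x_1^k\le rx_1^{k-1}$ and $x_1^k\le qr^{k-1}$. If $y_1^k(\tilde\beta)\ge\sigma x_1^k$, the first coordinate adds at most $x_1^k\log(1/\sigma)$ to the left side of (5), so the test holds. Proposition 1 gives $x_1^{k+1}\le qr_0x_1^k\le rx_1^k$. By induction, $x_1^k\to0$. $\square$

In Theorem 4 the extrapolation removes a large fraction of one coordinate. One might hope to restore convergence by lowering $\bar\beta$, or by requiring $y_i^k\ge(1-\delta)x_i^k$. One might also restart, as O'Donoghue and Candès do [18], when $\Psi$ increases or when $\langle y^k-x^{k+1},x^{k+1}-x^k\rangle>0$. The last result rules out all these remedies.

**Theorem 5.** *Let $\bar\beta,\rho,\eta,\delta\in(0,1)$ with $\bar\beta^2<\rho$. Let $h(x)=x_1\log x_1+x_2\log x_2+\frac12x_3^2$, $f=0$ and $\lambda=1$. There are a convex function $g$ with compact domain and a point $x^0$, satisfying Assumption 1, such that BPGe converges to a non-optimal point, although for every $k$:*

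*(i) $\beta_k=\bar\beta$, and $|y_i^k/x_i^k-1|\le\delta$ for $i=1,2$;*

*(ii) $\Psi(x^{k+1})<\Psi(x^k)$, and $\langle y^k-x^{k+1},x^{k+1}-x^k\rangle<0$.*

*Proof.* We prescribe the trajectory and then obtain $g$ by the standard interpolation with affine functions. Write $\beta=\bar\beta$. For $a\in(0,1)$, $\mu\in(\beta,1)$ and $Z>0$, let $x^k=(p^k,z_k)$ with

$$p^k=\mu^{2k}\big(1+(-1)^ka,\ 1-(-1)^ka\big),\qquad z_k=Z\mu^k.$$

Let $y^0=x^0$, and $y^k=x^k+\beta(x^k-x^{k-1})$ for $k\ge1$. Then, for $k\ge1$,

$$\frac{y_1^ky_2^k}{x_1^{k+1}x_2^{k+1}}=\frac{(1+\beta-\beta\mu^{-2})^2-a^2(1+\beta+\beta\mu^{-2})^2}{\mu^4(1-a^2)}.$$

At $\mu=1$ this ratio is less than $1$, and $|y_i^k/x_i^k-1|\le2\beta a/(1-a)$ for $i=1,2$. Choose $a$ with $2\beta a/(1-a)<\delta$, and then $\mu$ close to $1$. Then $|y_i^k/x_i^k-1|\le\delta$, and the ratio equals $e^{-c}$ for some $c>0$. Below, $C_1$ denotes a constant independent of $Z$ and of the indices.

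For $k\ge1$ put $(\xi^k,\zeta_k)=\nabla h(y^{k-1})-\nabla h(x^k)\in\mathbb R^2\times\mathbb R$. The vectors $\xi^k$ take at most three values, which do not depend on $Z$. With $\kappa=(1-\mu)(\mu-\beta)/\mu^2>0$, we have

$$\xi_1^k+\xi_2^k=-c\ \text{ and }\ \zeta_k=\kappa z_k\quad(k\ge2),\qquad\zeta_1\ge\kappa z_1.$$

Define the affine functions

$$\ell_k(p,z)=\tfrac\kappa2z_k^2+\zeta_k(z-z_k)+\langle\xi^k,p-p^k\rangle.$$

Let $g=\sup_{k\ge1}\ell_k$ on the box $[0,2]^2\times[0,Z]$, and $g=+\infty$ elsewhere. This function is convex and Lipschitz on the box, so Assumption 1 holds. For $z\le z_1$,

$$\ell_k(p,z)\le\tfrac\kappa2z^2-\tfrac\kappa2(z-z_k)^2+\langle\xi^k,p-p^k\rangle.\tag{19}$$

For distinct $j,k\ge1$ we have

$$(z_j-z_k)^2\ge Z^2(1-\mu)^2\mu^{2\min\{j,k\}},\qquad\langle\xi^k,p^j-p^k\rangle\le C_1\mu^{2\min\{j,k\}}.$$

For large $Z$, (19) therefore gives $g(x^j)=\ell_j(x^j)=\frac\kappa2z_j^2$. Hence $(\xi^j,\zeta_j)\in\partial g(x^j)$, that is, $x^j=T_1(y^{j-1})$.

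Increasing $Z$ if necessary, we also have

$$D_h(x^k,y^k)-\rho D_k\le C_1\mu^{2k}-\tfrac12(\rho-\beta^2)(z_k-z_{k-1})^2<0\qquad(k\ge1),$$

$$\langle y^k-x^{k+1},x^{k+1}-x^k\rangle\le C_1\mu^{2k}-\kappa z_{k+1}(z_k-z_{k+1})<0\qquad(k\ge0).$$

So the first trial value is always accepted, and $\{x^k\}$ is the BPGe sequence. The values $\Psi(x^k)=\frac\kappa2z_k^2$ decrease strictly for $k\ge1$, and $\Psi(x^1)<\Psi(x^0)$ by (7).

Finally, $x^k\to0$ and $\Psi(0)=0$ by continuity. By (19), for large $Z$,

$$\ell_1(1,1,0)\le C_1-\tfrac\kappa2Z^2\mu^2\le-c,$$

$$\ell_k(1,1,0)\le-c+\big(C_1-\tfrac\kappa2Z^2\big)\mu^{2k}\le-c\qquad(k\ge2).$$

Thus $\Psi(1,1,0)\le-c<\Psi(0)$. $\square$

The objective in Theorem 5 is supercoercive, and the kernel satisfies Assumption 2 of [5]. Hence the hypothesis $S=\mathbb R^d$ cannot be dropped from the stationarity result [5, Lemma 2], even for convex problems.

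## 6 Conclusions

The line search of BPGe makes $\sum_kD_h(x^{k-1},x^k)$ finite. A barrier profile turns this bound into convergence to the optimal value. A profile that is finite at $0$ lets the momentum carry the iterates to a non-optimal boundary point while the sum stays finite. Burg's entropy is on the safe side, but its worst case is exponentially slower than BPG. For the Boltzmann–Shannon entropy, failure persists under the usual precautions.

One borderline case is not settled here. For a non-barrier profile with $\int_0^1\sqrt{\theta''}=\infty$, such as $\theta''(t)=t^{-2}|\log t|^{-3/2}$ near $0$, the objective built in Theorem 2 is bounded below but has no minimizer. We do not know whether BPGe can fail on a coercive problem for such a profile.

## References

[1] H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017) 330–348.

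[2] H. Lu, R. M. Freund, Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, SIAM J. Optim. 28 (2018) 333–354.

[3] J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd, First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems, SIAM J. Optim. 28 (2018) 2131–2151.

[4] B. Wen, X. Chen, T. K. Pong, Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, SIAM J. Optim. 27 (2017) 124–145.

[5] X. Zhang, R. Barrio, M. A. Martínez, H. Jiang, L. Cheng, Bregman proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, arXiv:1904.11295.

[6] M. C. Mukkamala, P. Ochs, T. Pock, S. Sabach, Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization, SIAM J. Math. Data Sci. 2 (2020) 658–682.

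[7] L. T. K. Hien, D. N. Phan, N. Gillis, M. Ahookhosh, P. Patrinos, Block alternating Bregman majorization minimization with extrapolation, arXiv:2107.04395.

[8] H. Chen, J. Li, A. M.-C. So, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073.

[9] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[10] R. Laraki, P. Mertikopoulos, Inertial game dynamics and applications to constrained optimization, arXiv:1305.0967.

[11] S. Gunasekar, J. Lee, D. Soudry, N. Srebro, Characterizing implicit bias in terms of optimization geometry, arXiv:1802.08246.

[12] A. De Marchi, Y. Malitsky, A. B. Taylor, Mirror descent algorithms with logarithmic barriers, arXiv:2608.22834.

[13] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte, Optimal complexity and certification of Bregman first-order methods, Math. Program. 194 (2022) 41–83.

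[14] J. M. Aguirre, D. M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476.

[15] Y. Nesterov, M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, Math. Oper. Res. 22 (1997) 1–42.

[16] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3–11.

[17] I. Bihari, A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations, Acta Math. Acad. Sci. Hungar. 7 (1956) 81–94.

[18] B. O'Donoghue, E. Candès, Adaptive restart for accelerated gradient schemes, Found. Comput. Math. 15 (2015) 715–732.
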